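# A direct proof of convergence for the Dickinson–Povh approximation hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and Povh introduced a hierarchy of inner approximations for the cone of forms which are nonnegative on a subset of the nonnegative orthant cut out by homogeneous inequalities. Its convergence rests on a positivstellensatz which they derived from theorems of Pólya and of Putinar and Vasilescu. We give a short proof which uses no earlier positivstellensatz and allows infinitely many constraints of unbounded degree. The coefficients of each multiplier are taken to be weighted samples of the negative part of its constraint. One identity and compactness then show that the remainder has positive coefficients.

**Keywords** positivstellensatz; Pólya's theorem; approximation hierarchy; polynomial optimisation; Bernstein polynomials

**Mathematics Subject Classification (2010)** 90C05; 90C25; 12D15; 14P10

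## 1 Introduction

Pólya [11] proved that a form which is positive on $\mathbb R^n_+\setminus\{0\}$ acquires nonnegative coefficients when multiplied by a high power of $x_1+\dots+x_n$. Dickinson and Povh [5] extended this to forms which are positive only where a given family of other forms is nonnegative. In [4] they used the extension to build a convergent hierarchy of lower bounds for polynomial optimisation over bounded sets. With finitely many constraints, each bound is the value of a linear program.

The main theorem of [4] is Theorem 3.2 there, which says that the approximating cones increase and exhaust the interior of the cone of nonnegative forms. Convergence of the bounds [4, Theorem 4.1] follows from it. The difficulty of both results lies in the positivstellensatz, which is quoted without proof as [4, Theorem 3.1].

### 1.1 Contribution

We prove all three results in full generality. The positivstellensatz is proved in Section 2, and the other two are deduced in Sections 3 and 4.

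Earlier constructive arguments first find polynomial multipliers which remove the constraints, and then apply an unconstrained positivstellensatz. We observe that the computation in Pólya's own proof still works when one factor has coefficients sampled from an arbitrary continuous function. We can therefore use the function $\max\{-f,0\}$ as the multiplier of a constraint $f\ge0$, without estimating how well any polynomial approximates it. The constrained theorem then costs only one compactness argument more than Pólya's theorem, which is proved along the way.

Sections 5 and 6, which are not needed for these proofs, give a convergence rate for finitely many constraints and an example. Section 7 compares the argument with earlier ones.

### 1.2 Notation

We let $\mathbb N=\{0,1,\dots\}$ and let $e$ be the all-ones vector. We put

$$\mathbb N^n_k:=\{\alpha\in\mathbb N^n\mid e^T\alpha=k\},\qquad \Delta:=\{t\in\mathbb R^n_+\mid e^Tt=1\}.$$

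For $\alpha\in\mathbb N^n$ we write $x^\alpha:=\prod_i x_i^{\alpha_i}$ and $\alpha!:=\prod_i\alpha_i!$. For $k\in\mathbb N$ we write $x^k:=(x^\alpha)_{\alpha\in\mathbb N^n_k}$.

A *form* is a homogeneous real polynomial, and $\mathbb R_k[x]$ is the space of forms of degree $k$ in $n$ variables. We identify a form with its coefficient vector, so that $f(x)=\langle f,x^k\rangle$. The dual of a cone $\mathcal A$ is denoted by $\mathcal A^*$.

The negative part of a function $f$ is $f^-:=\max\{-f,0\}$. Note that $-f f^-=(f^-)^2$.

### 1.3 The cones under consideration

Fix $d,n\ge1$ and nonempty closed convex cones $\mathcal Y_j\subseteq\mathbb R^{\mathbb N^n_j}$ for $j\in\mathbb N$, with $\mathcal Y_0=\mathbb R_+$. As in [4], we work in the nonnegative orthant and consider

$$\mathcal Y:=\{x\in\mathbb R^n_+\mid x^j\in\mathcal Y_j\text{ for all }j\},\qquad \mathcal G:=\{h\in\mathbb R_d[x]\mid h\ge0\text{ on }\mathcal Y\}.$$

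A closed convex cone is the dual of its dual, so

$$\mathcal Y=\Big\{x\in\mathbb R^n_+\ \Big|\ f(x)\ge0\text{ for all }f\in\textstyle\bigcup_j\mathcal Y_j^*\Big\}.\tag{1}$$

## 2 The positivstellensatz

For a function $\varphi:\mathbb R^n\to\mathbb R$ and integers $N\ge1$ and $0\le k\le N$, define the following form of degree $N-k$:

$$B_{N,k}[\varphi](x):=\sum_{\beta\in\mathbb N^n_{N-k}}\varphi\Big(\frac\beta N\Big)\frac{(Nx)^\beta}{\beta!}.$$

Its coefficients are nonnegative whenever $\varphi\ge0$. By the multinomial theorem,

$$B_{N,k}[1](x)=\frac{N^{N-k}}{(N-k)!}\,(e^Tx)^{N-k}.\tag{2}$$

**Lemma 2.1.** *Let $f\in\mathbb R_k[x]$ and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. There is a continuous function $F:\mathbb R^n\times\mathbb R\to\mathbb R$ such that $F(t,0)=f(t)\varphi(t)$ and, for all $N\ge\max\{k,1\}$,*

$$f(x)\,B_{N,k}[\varphi](x)=\sum_{\alpha\in\mathbb N^n_N}F\Big(\frac\alpha N,\frac1N\Big)\frac{(Nx)^\alpha}{\alpha!}.$$

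*Proof.* By linearity we may assume that $f=x^\gamma$ with $\gamma\in\mathbb N^n_k$. Put

$$F(t,\delta):=\varphi(t-\delta\gamma)\prod_{i=1}^n\prod_{l=0}^{\gamma_i-1}(t_i-l\delta).\tag{3}$$

This is continuous, and $F(t,0)=t^\gamma\varphi(t)$. At $(\alpha/N,1/N)$ the product vanishes unless $\alpha=\beta+\gamma$ for some $\beta\in\mathbb N^n_{N-k}$, in which case it equals $\alpha!/(N^k\beta!)$. The term indexed by $\alpha$ is then $x^\gamma\varphi(\beta/N)(Nx)^\beta/\beta!$, as required. $\square$

**Theorem 2.2** (Dickinson and Povh; see [4, Theorem 3.1]). *Let $\mathcal F$ be any set of forms, and let $h$ be a form of degree $d\ge0$. Suppose that $h(x)>0$ for every $x\in\mathbb R^n_+\setminus\{0\}$ which satisfies $f(x)\ge0$ for all $f\in\mathcal F$. Then there are finitely many $f_1,\dots,f_m\in\mathcal F$ such that, for all sufficiently large $r$,*

$$(e^Tx)^r h=q_0+\sum_{j=1}^m f_jq_j,$$

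*where $q_0,\dots,q_m$ are forms with nonnegative coefficients and every summand lies in $\mathbb R_{r+d}[x]$.*

*Proof.* At each point of the compact set $\{t\in\Delta\mid h(t)\le0\}$, some $f\in\mathcal F$ is negative. This set is therefore covered by the open sets $\{h+\lambda(f^-)^2>0\}$ with $f\in\mathcal F$ and $\lambda>0$. Taking a finite subcover and the largest $\lambda$ in it, we obtain $f_1,\dots,f_m\in\mathcal F$, of degrees $d_1,\dots,d_m$, such that

$$h+\lambda\sum_{j=1}^m(f_j^-)^2>0\quad\text{on }\Delta.\tag{4}$$

Applying Lemma 2.1 to each product on the left below gives, for all large $N$,

$$h\,B_{N,d}[1]-\lambda\sum_{j=1}^m f_j\,B_{N,d_j}[f_j^-]=\sum_{\alpha\in\mathbb N^n_N}F\Big(\frac\alpha N,\frac1N\Big)\frac{(Nx)^\alpha}{\alpha!}.\tag{5}$$

Here $F$ is continuous and independent of $N$, and $F(\cdot,0)=h-\lambda\sum_jf_jf_j^-$ is the function in (4). Since $\Delta$ is compact, $F(\cdot,\delta)$ is positive on $\Delta$ for all small $\delta$. As $\alpha/N\in\Delta$, the right side of (5) has positive coefficients for all large $N$.

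The forms $B_{N,d_j}[f_j^-]$ have nonnegative coefficients. By (2), the first term of (5) is a positive multiple of $(e^Tx)^{N-d}h$. Rearranging (5) proves the theorem with $r=N-d$. $\square$

In [4] the constant $1$ is included among the constraints, and $q_0$ is its multiplier.

## 3 The approximation hierarchy for $\mathcal G$

For $r\in\mathbb N$, let $\mathcal G_r$ be the set of $h\in\mathbb R_d[x]$ for which $(e^Tx)^rh$ is a finite sum of terms

$$x^pf(x)\qquad\text{with } p\in\mathbb N^n,\quad f\in\mathcal Y_j^*,\quad e^Tp+j=r+d.\tag{6}$$

Each $\mathcal Y_j^*$ is a convex cone, so terms with the same $p$ can be merged. This is therefore the set defined in [4, (10)].

**Theorem 3.1** ([4, Theorem 3.2]). *For all $r\in\mathbb N$ we have $\mathcal G_r\subseteq\mathcal G_{r+1}\subseteq\mathcal G$. Moreover,*

$$\operatorname{int}\mathcal G\ \subseteq\ \{h\in\mathbb R_d[x]\mid h>0\text{ on }\mathcal Y\setminus\{0\}\}\ \subseteq\ \bigcup_{s\in\mathbb N}\mathcal G_s.$$

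*Proof.* Multiplying a term (6) by $e^Tx$ gives a sum of such terms at the next level, so $\mathcal G_r\subseteq\mathcal G_{r+1}$. Every term (6) is nonnegative on $\mathcal Y$. Since $e^Tx>0$ on $\mathcal Y\setminus\{0\}$ and $h(0)=0$, this gives $\mathcal G_r\subseteq\mathcal G$.

If $h\in\operatorname{int}\mathcal G$, then $h-\varepsilon(e^Tx)^d\in\mathcal G$ for some $\varepsilon>0$, and so $h>0$ on $\mathcal Y\setminus\{0\}$.

Finally, let $h>0$ on $\mathcal Y\setminus\{0\}$. By (1), Theorem 2.2 applies with $\mathcal F=\bigcup_j\mathcal Y_j^*$. Expanding $q_0,\dots,q_m$ into monomials, and using $1\in\mathcal Y_0^*$ for $q_0$, writes $(e^Tx)^rh$ as a sum of terms (6). $\square$

## 4 Approximating polynomial optimisation problems

Let $g_1,g_2\in\mathbb R_d[x]$, with $g_2>0$ on $\mathcal Y\setminus\{0\}$. We consider the following values, where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$:

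$$\begin{aligned}
\nu&:=\inf\{g_1(x)\mid x\in\mathcal Y,\ g_2(x)=1\},\\
P_r&:=\inf\{\langle g_1,v\rangle\mid v\in\mathcal G_r^*,\ \langle g_2,v\rangle=1\},\\
D_r&:=\sup\{\mu\in\mathbb R\mid g_1-\mu g_2\in\mathcal G_r\}.
\end{aligned}$$

When $\mathcal Y_j$ is cut out by the constraints of degree $j$, these are the values of problems (P3), (P14$_r$) and (D14$_r$) of [4]. We allow any cones $\mathcal Y_j$, so the positive semidefinite strengthening in [4, Subsection 5.2] is also covered.

**Theorem 4.1** ([4, Theorem 4.1]). *If $g_2>0$ on $\mathcal Y\setminus\{0\}$, then $D_r\le P_r\le\nu$ for all $r$. Both sequences are nondecreasing and converge to $\nu$.*

*Proof.* If $\mu$ and $v$ are feasible for $D_r$ and $P_r$, then $0\le\langle g_1-\mu g_2,v\rangle=\langle g_1,v\rangle-\mu$. Hence $D_r\le P_r$. If $x$ is feasible for $\nu$, then $x^d\in\mathcal G^*\subseteq\mathcal G_r^*$ is feasible for $P_r$ with the same objective value. Hence $P_r\le\nu$. Monotonicity follows from $\mathcal G_r\subseteq\mathcal G_{r+1}$.

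Now take any real $\mu<\nu$. For $x\in\mathcal Y\setminus\{0\}$, the point $g_2(x)^{-1/d}x$ is feasible for $\nu$, so $g_1(x)>\mu g_2(x)$. By Theorem 3.1 we have $g_1-\mu g_2\in\mathcal G_r$, and thus $D_r\ge\mu$, for all large $r$. $\square$

## 5 An advantage of this approach

The certificate (5) is explicit, so it also yields a convergence rate.

**Proposition 5.1.** *In the setting of Theorem 4.1, suppose that $S:=\mathcal Y\cap\Delta$ is nonempty. Suppose also that there are $f_j\in\mathcal Y^*_{d_j}$ for $j=1,\dots,m$, and constants $L\ge1$ and $c>0$, such that*

$$\operatorname{dist}(t,S)^{2L}\le c\sum_{j=1}^m f_j^-(t)^2\quad\text{for all }t\in\Delta.\tag{7}$$

*Then $\nu-D_r=O(r^{-1/(2L)})$.*

If the finitely many constraints $f_j\ge 0$ describe $\mathcal Y$ within the orthant, then (7) holds for some $L$ and $c$. This is the Łojasiewicz inequality [2, Corollary 2.6.7].

*Proof.* Let $\kappa:=\min_S g_2>0$, and note that $\nu=\min_S g_1/g_2$ is finite. For $0<\varepsilon\le1$ put $h:=g_1-(\nu-\varepsilon)g_2$. Then $h\ge\kappa\varepsilon$ on $S$, and $h$ has a Lipschitz constant $K>0$ on $\Delta$ which is independent of $\varepsilon$.

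Form (5) with $\lambda:=cK(2K/(\kappa\varepsilon))^{2L-1}$. For $t\in\Delta$ and $\rho:=\operatorname{dist}(t,S)$, inequality (7) gives

$$F(t,0)\ \ge\ \kappa\varepsilon-K\rho+K\rho\Big(\frac{2K\rho}{\kappa\varepsilon}\Big)^{2L-1}\ \ge\ \frac{\kappa\varepsilon}2.$$

For the last step, consider $2K\rho\le\kappa\varepsilon$ and $2K\rho>\kappa\varepsilon$ separately.

Each $f_j^-$ is Lipschitz on bounded sets. So (3) gives $|F(t,\delta)-F(t,0)|\le C(1+\lambda)\delta$ on $\Delta\times[0,1]$, with $C$ independent of $\varepsilon$. The right side of (5) therefore has nonnegative coefficients once $N\ge\max\{d,d_1,\dots,d_m\}$ and $N\ge2C(1+\lambda)/(\kappa\varepsilon)$. This threshold is $O(\varepsilon^{-2L})$, and beyond it we have $D_{N-d}\ge\nu-\varepsilon$. $\square$

## 6 Example

**Example 6.1.** Take $h=2x_1-x_2$ and the single constraint $f=x_1^2-x_2^2$. For $N=3$ we have

$$B_{3,1}[1]=\tfrac92(x_1+x_2)^2,\qquad B_{3,2}[f^-]=\tfrac13x_2.$$

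With $\lambda=27$, dividing (5) by $\tfrac92$ and rearranging gives the certificate

$$(x_1+x_2)^2(2x_1-x_2)=(2x_1^3+x_1^2x_2+x_2^3)+2x_2\,(x_1^2-x_2^2).$$

## 7 Relation to previous work

### 7.1 Pólya's proof

For $\varphi=1$, Lemma 2.1 is the identity in the classical proof of Pólya's theorem [11], [6, §2.24]. The idea of treating $\delta=1/N$ as a continuous variable also comes from that proof. Up to normalisation and a rescaling of the nodes, $B_{N,k}[\varphi]$ is a Bernstein polynomial on $\Delta$, and the lemma is an instance of the usual product rule for Bernstein bases.

The expression in (4) is the classical quadratic penalty, which is used for positivstellensätze in [7], for example. The step which I have not seen elsewhere is to insert $\varphi=f^-$ into Pólya's identity, so that this penalty appears directly in the coefficients of the remainder.

### 7.2 Other proofs of the positivstellensatz

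The original proof [5] uses both Pólya's theorem and the positivstellensatz of Putinar and Vasilescu [12].

Theorem 2.2 also follows, after homogenisation, from the representation theorem for modules over Archimedean semirings, applied in $\mathbb R[x]/(e^Tx-1)$. Burgdorf, Scheiderer and Schweighofer [3, Theorem 6.1] prove that theorem using pure states, which requires separation and extreme points in infinite dimensions. Schmüdgen and Schötz [13, Theorem 3.3] reduce it to the corresponding theorem for quadratic modules.

The shortest earlier route known to me adapts the polynomial penalty of Schweighofer [14, Lemma 8]; see also Averkov [1, Lemma 7]. After reducing to finitely many constraints, one proceeds as follows:

1. Scale the constraints so that each $(e^Tx)^{d_j}-f_j$ has nonnegative coefficients.
2. Show that $h-\lambda\sum_jf_j(1-f_j)^{2k}$ is positive on $\Delta$ for suitable $\lambda$ and $k$.
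3. Homogenise this polynomial and its multipliers.
4. Prove and apply Pólya's theorem.

Section 2 consists of the finite reduction and the computation needed for step 4, with the one extra factor $\varphi(t-\delta\gamma)$ in (3). The finite reduction already supplies (4), so steps 1 to 3 are not needed.

Mai and Magron [9] use continuous multipliers and Bernstein polynomials to prove an effective Putinar–Vasilescu theorem. They construct the multipliers iteratively, approximate their square roots, and then apply a positivstellensatz of Reznick. Our proof has no separate approximation stage, and never uses the convergence of Bernstein polynomials.

### 7.3 Convergence rates

Mai, Magron, Lasserre and Toh [10] proved a polynomial rate for a version of this hierarchy when the feasible set has nonempty interior. Heijmans-Kuryatnikova, Vera and Zuluaga [7] obtained the degree bound $O(\varepsilon^{-2L})$ for linear certificates which allow products of constraints. The lower bound on $F(t,0)$ in Proposition 5.1 is essentially their Proposition 1. The certificates here use no products of constraints and need no interior point. We do not claim that the rate is optimal. For optimal rates in the sum-of-squares setting, see the announcement [8].

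## 8 Conclusions

The Dickinson–Povh positivstellensatz, and with it the convergence of their hierarchy, follows from the single identity (5). The multipliers have nonnegative coefficients by construction. The normalised coefficients of the remainder converge uniformly to the values of a penalised form of $h$, which is positive on the simplex.
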